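# Necessary and Sufficient Conditions for Strong Convergence of the Kimura–Nakajo Hybrid Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We consider the hybrid method of Kimura and Nakajo for variational inequalities in a strictly convex, reflexive, and smooth Banach space $E$. Let $c_E\ge0$ be the best constant in Xu's inequality; it is positive exactly when $E$ is 2-uniformly convex. Fix a step size $\lambda>0$. We prove that the method converges strongly to the projection of the initial point onto the solution set, for all countable families of 1-inverse strongly monotone operators with a common solution and all index mappings with the condition (NST), if and only if $\lambda\le4c_E$ and the norm is uniformly Gâteaux differentiable. If $\dim E\ge2$, the same holds with the bound $2c_E$ for the class of operators introduced by Kimura and Nakajo. The main step is an example. In every smooth, 2-uniformly convex space whose norm is not uniformly Gâteaux differentiable, we construct infinitely many smooth convex functions, with a common minimizer in a closed subspace, for which the iterates do not converge even weakly.

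## 1. Introduction

In what follows, $E\ne\{0\}$ is a strictly convex, reflexive, and smooth real Banach space with dual $E^*$ and duality mapping $J$, and $C\subset E$ is nonempty, closed, and convex. For $A:C\to E^*$, the solution set of the variational inequality problem [1] is
$$\mathrm{VI}(C,A)=\{z\in C:\langle p-z,Az\rangle\ge0\ \ \forall p\in C\}.$$
The operator $A$ is $\alpha$-inverse strongly monotone if $\langle p-y,Ap-Ay\rangle\ge\alpha\|Ap-Ay\|^2$ for all $p,y\in C$. We put $\phi(p,y)=\|p\|^2-2\langle p,Jy\rangle+\|y\|^2$ and denote by $\Pi_Cy$ the minimizer of $\phi(\cdot,y)$ on $C$.

The hybrid method goes back to Haugazeau [2]. It was developed in [3–5] for Hilbert spaces and in [6, 7] for Banach spaces. Iiduka and Takahashi [8] used it to find zeros of inverse strongly monotone operators in 2-uniformly convex and uniformly smooth spaces. Kimura and Nakajo [9] gave two versions for variational inequalities. To write them together, fix $x\in C$ and let
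$$\psi(p)=\tfrac12\phi(p,x)\qquad\text{or}\qquad\psi(p)=\tfrac12\|p-x\|^2. \tag{1}$$
These choices correspond to the generalized and the metric projection. The method is
$$\begin{aligned}
x_1&=x,\\
y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nA_nx_n),\\
C_n&=\{z\in C:\phi(z,y_n)\le\phi(z,x_n)+2\lambda_n\langle x_n-z,A_nx_n\rangle\},\\
Q_n&=\{z\in C:\langle z-x_n,\nabla\psi(x_n)\rangle\ge0\},\\
x_{n+1}&=\operatorname{argmin}\{\psi(z):z\in C_n\cap Q_n\}.
\end{aligned}\tag{2}$$
We say that (2) *succeeds* if $\{x_n\}$ is well defined and converges strongly to the minimizer of $\psi$ on $F=\bigcap_n\mathrm{VI}(C,A_n)$. The class of families $\{A_n\}$ introduced in [9] is given by the following conditions:

(i) $F\neq\emptyset$;

(ii) $\langle p-z,A_np-A_nz\rangle\ge0$ for $p\in C$ and $z\in F$;

(iii) $\langle p-z,A_np\rangle\ge\alpha_n\|A_np-A_nz\|^2$ for $p\in C$ and $z\in F$, where $0<\inf\alpha_n\le\sup\alpha_n<\infty$;

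(iv) $\sup_n\|A_nz\|<\infty$ for $z\in F$;

(v) a bounded sequence $\{z_n\}\subset C$ has a weak cluster point in $F$ whenever $z_{n+1}-z_n$, $z_n-\Pi_CJ^{-1}(Jz_n-r_nA_nz_n)$, and $A_nz_n-A_nz$ tend strongly to $0$ for some $z\in F$ and some $\{r_n\}$ with $\inf r_n>0$.

A mapping $i$ of $\mathbb N$ into a countable set $I$ satisfies the condition (NST) of [10] if there are $n_1<n_2<\cdots$ and integers $M_j$ such that each $j\in I$ belongs to $\{i(n_k),\dots,i(n_k+M_j-1)\}$ for all large $k$. Finally, let
$$c=c_E=\inf_{p\ne y}\frac{\phi(p,y)}{\|p-y\|^2}.$$
By a theorem of Xu [11], $c>0$ if and only if $E$ is 2-uniformly convex.

**Theorem 1** (Kimura and Nakajo [9, Theorems 8, 9, 11, and 12]). *Let $c>0$ and $\inf\lambda_n>0$. Then (2) succeeds in each of the following cases.*

(a) *The norm is uniformly Gâteaux differentiable, (i)–(v) hold, and $\inf(2c\alpha_n-\lambda_n)>0$.*

(b) *$E$ is uniformly smooth, $A_n=B_{i(n)}$, $i$ satisfies (NST), each $B_j$ is $\beta_j$-inverse strongly monotone, (i) and (iv) hold, $\sup\beta_j<\infty$, and $\inf(2c\beta_{i(n)}-\lambda_n)>0$.*

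Later work on gradient projection and forward-backward methods [12–14] also assumes 2-uniform convexity and uniform smoothness. On the other hand, Kimura and Takahashi [15] showed that a hybrid method for relatively nonexpansive mappings, which retains all earlier cuts, needs only a Fréchet differentiable norm and the Kadec–Klee property. One may therefore ask whether the uniformity in Theorem 1 is needed. All these results give sufficient conditions, and we know of no earlier converse.

We determine exactly how far the assumptions on the space and on a constant step size can be relaxed. In case (a), only the endpoint of the step size interval can be added (Theorem 9). In case (b), the interval can be doubled and uniform smoothness can be replaced by uniform Gâteaux differentiability, but nothing more is possible (Theorems 10 and 11). Both converses rest on the example in Theorem 8. All our results hold for either choice in (1).

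## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $s_+=\max\{s,0\}$. The norm is uniformly Gâteaux differentiable if, for each $b\in E$, the quotient $(\|p+tb\|-\|p\|)/t$ converges as $t\to0$ uniformly for $\|p\|=1$. In that case $J$ is norm-to-weak uniformly continuous on bounded sets. In general, $J$ is a norm-to-weak continuous bijection and
$$\phi(z,p)+\phi(p,y)=\phi(z,y)+2\langle p-z,Jp-Jy\rangle. \tag{3}$$
In particular, $\langle p-y,Jp-Jy\rangle\ge c\|p-y\|^2$, so $J^{-1}$ is Lipschitz if $c>0$. A point $y\in C$ equals $\Pi_Cp$ if and only if
$$\langle y-z,Jp-Jy\rangle\ge0\quad\forall z\in C. \tag{4}$$
See [6, 9, 16] for these facts. We also use four classical results.

- A 1-Lipschitz gradient of a convex function on $E$ is 1-inverse strongly monotone (Baillon and Haddad [17]).
- If $B$ is continuous and monotone, then $\mathrm{VI}(C,B)=\{z\in C:\langle p-z,Bp\rangle\ge0\ \forall p\in C\}$ (Minty's lemma; see [16]).
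- The norm of a reflexive space is Fréchet differentiable on a dense subset of the unit sphere, and $J$ is norm continuous at these points [18].
- A weakly null sequence that is bounded away from $0$ has a basic subsequence, whose coefficient functionals are uniformly bounded (Bessaga and Pełczyński [19]).

Put $\ell_y(p)=\langle p-y,\nabla\psi(y)\rangle$, where $\nabla\psi(y)$ is $Jy-Jx$ or $J(y-x)$. In both cases,
$$\psi(p)\ge\psi(y)+\ell_y(p)+\tfrac c2\|p-y\|^2. \tag{5}$$
Since $x_{n+1}\in Q_n$, as long as (2) is defined we have
$$\psi(x_{n+1})\ge\psi(x_n)+\tfrac c2\|x_{n+1}-x_n\|^2. \tag{6}$$
By (3),
$$C_n=\{z\in C:\phi(x_n,y_n)\le2\langle x_n-z,Jx_n-Jy_n+\lambda_nA_nx_n\rangle\}. \tag{7}$$

For $y\in E$ and $a\in E^*$, define
$$\begin{aligned}\Delta(y,a)&=\phi(y,J^{-1}(Jy-a))=\|Jy-a\|^2-\|y\|^2+2\langle y,a\rangle\\&=\sup_{p\in E}\{2\langle y-p,a\rangle-\phi(p,y)\}.\end{aligned}\tag{8}$$
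The function $\Delta$ is jointly lower semicontinuous and jointly homogeneous of degree 2. In the variable $a$ it is convex and Lipschitz on bounded sets, and it is positive except at $a=0$, where it vanishes. If $c>0$, then $\Delta(y,a)\le\|a\|^2/c$. When $C=E$, (7) becomes
$$C_n=\{z:\Delta(x_n,\lambda_nA_nx_n)\le4\lambda_n\langle x_n-z,A_nx_n\rangle\}. \tag{9}$$

The next three lemmas adapt arguments from [9].

**Lemma 2.** *Let $c>0$, and run (2) from any $x_1\in C$, keeping the same $\psi$. Suppose that $p\in Q_1$ and that $p\in C_n$ whenever $x_n$ is defined. Then $\{x_n\}$ is well defined and bounded, $x_{n+1}-x_n\to0$, $p\in Q_n$, and*
$$\tfrac c2\|p-x_n\|^2\le\psi(p)-\psi(x_n). \tag{10}$$
*If some weak cluster point $\bar p$ satisfies $\psi(\bar p)\ge\psi(p)$, then $x_n\to p$.*

*Proof.* If $p\in C_n\cap Q_n$, then $x_{n+1}$ exists, and its optimality gives $p\in Q_{n+1}$. Now (5) gives (10), and (6) gives $x_{n+1}-x_n\to0$. The last assertion follows from (10) and $\lim\psi(x_n)\ge\psi(\bar p)$. □

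In particular, if $c>0$ and $F$ is nonempty, closed, convex, and contained in every $C_n$, then (2) succeeds as soon as one weak cluster point lies in $F$.

**Lemma 3.** *Let $c>0$ and $z\in\mathrm{VI}(C,A_n)$. Then $z\in C_n$ if the inequalities in (ii) and (iii) hold at $z$ and $0<\lambda_n\le2c\alpha_n$. The same is true if $A_n$ is $\alpha_n$-inverse strongly monotone and $0<\lambda_n\le4c\alpha_n$.*

*Proof.* Put $d=A_nx_n-A_nz$. By (4),
$$\langle y_n-z,Jx_n-Jy_n\rangle\ge\lambda_n\langle y_n-z,A_nx_n\rangle\ge\lambda_n\langle y_n-z,d\rangle.$$
Hence (3) yields
$$\phi(z,x_n)-\phi(z,y_n)\ge c\|y_n-x_n\|^2+2\lambda_n\langle y_n-z,d\rangle\ge2\lambda_n\langle x_n-z,d\rangle-\frac{\lambda_n^2}{c}\|d\|^2.$$
Thus $z\in C_n$ if $\langle x_n-z,d\rangle+\langle x_n-z,A_nx_n\rangle\ge\lambda_n\|d\|^2/(2c)$. The left side is at least $\alpha_n\|d\|^2$ in the first case and at least $2\alpha_n\|d\|^2$ in the second. □

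**Lemma 4.** *Let $c>0$ and let the norm be uniformly Gâteaux differentiable. Suppose that $\{x_n\}$ is bounded, $x_{n+1}-x_n\to0$, and $\inf\lambda_n>0$. Along any subsequence on which $\lambda_n$ and $A_nx_n$ are bounded, we have $x_n-y_n\to0$ and $\limsup\langle x_n-p,A_nx_n\rangle\le0$ for all $p\in C$.*

*Proof.* By (4), $c\|x_n-y_n\|^2\le\lambda_n\langle x_n-y_n,A_nx_n\rangle$, so $y_n$ is bounded. Taking $z=x_{n+1}$ in (7), we get $x_n-y_n\to0$, and hence $Jx_n-Jy_n\rightharpoonup0$. By (4) again,
$$\lambda_n\langle y_n-p,A_nx_n\rangle\le\|y_n\|(\|x_n\|-\|y_n\|)-\langle p,Jx_n-Jy_n\rangle\to0.\qquad\square$$

We need one more piece of notation. Let $c>0$ and $q\in E^*\setminus\{0\}$. The mapping $(\nabla\psi)^{-1}:E^*\to E$ is Lipschitz, and by (5) the function $s\mapsto\psi((\nabla\psi)^{-1}(sq))$ increases strictly from $0$ to $\infty$ on $[0,\infty[$. So for $r>0$ there is a unique point $X(q,r)$ at which $\psi=r$ and $\nabla\psi$ is a positive multiple of $q$. It depends norm continuously on $(q,r)$, and it is the unique maximizer of $q$ on $\{\psi\le r\}$.

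## 3. Main Results

If the norm is not uniformly Gâteaux differentiable, there are points at which an operator far from zero produces an arbitrarily shallow cut. Lemma 5 finds such points. We then lead the iterates to them one after another, using auxiliary operators that vanish near their weak limit. Calling these operators again, as (NST) requires, will have no effect. Lemmas 6 and 7 provide the two kinds of motion that we need.

**Lemma 5.** *Let $c>0$ and suppose that the norm is not uniformly Gâteaux differentiable. Then there are a closed subspace $Y$, unit vectors $w_k\in Y$, a functional $h\in Y^*\setminus\{0\}$, a number $\rho_1>0$, and differentiable convex functions $\Theta_m:Y\to[0,\infty[$ with the following properties, where $J$ and $\Delta$ are those of $Y$.*

(a) *The sequence $\{w_k\}$ converges weakly to some $u$ and has no strongly convergent subsequence. The mapping $J$ is norm continuous at each $w_k$.*

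(b) *For each $m$, $\Delta(tw_k,\sigma(h+\nabla\Theta_m(tw_k)))\to0$ as $k\to\infty$, uniformly for $t\in[1,2]$ and $\sigma\in[0,1]$.*

(c) *The gradients $\nabla\Theta_m$ are bounded and Lipschitz, uniformly in $m$. Given a compact set, $\Theta_m$ vanishes on its $\rho_1$-neighborhood for all large $m$.*

(d) *Either $Y=E$ or all $\Theta_m$ are zero.*

*Proof.* Apply the mean value theorem to the difference quotients of the norm. We get $b_0\in E$ and unit vectors $w_k,w_k'$ such that $w_k-w_k'\to0$ and $a_k=Jw_k-Jw_k'$ satisfies $\inf|\langle b_0,a_k\rangle|>0$. Moving these vectors slightly, we may assume that $J$ is norm continuous at all of them.

Along a subsequence, $w_k\rightharpoonup u$ and $a_k\rightharpoonup h$, with $\langle b_0,h\rangle\ne0$. A strongly convergent subsequence of $\{w_k\}$ would give $h=0$, so (a) holds in $E$. Interchanging $w_k$ and $w_k'$ if necessary, we may assume that $\kappa=-\langle u,h\rangle\ge0$. We have
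$$\Delta(w_k,a_k)=\phi(w_k,w_k')=2\langle w_k,a_k\rangle=2\langle w_k'-w_k,Jw_k'\rangle\to0.$$
By homogeneity and convexity,
$$\Delta(tw_k,\sigma a_k)\le2\Delta(w_k,a_k)\to0\qquad(1\le t\le2,\ 0\le\sigma\le1). \tag{11}$$
Put $g_k=a_k-h$. Then $\|g_k\|\le4$, $g_k\rightharpoonup0$, and $\langle w_k,g_k\rangle\to\kappa$. Passing to a subsequence, we may assume that $|\langle w_l-u,g_k\rangle|\le2^{-k-l}$ for $l\ne k$.

*Case $\kappa=0$.* We may assume that $\{w_k-u\}$ is basic, with closed span $Y_0$. The norm of $g_k|_{Y_0}$ is at most a constant times $\sum_l|\langle w_l-u,g_k\rangle|$, which tends to $0$. Let $Y=Y_0+\operatorname{span}\{u,b_0\}$. Since $Y_0$ has finite codimension in $Y$ and $g_k\rightharpoonup0$, we get $a_k|_Y\to h|_Y\neq0$ in norm.

The duality mapping of $Y$ is $p\mapsto(Jp)|_Y$, so (a) persists. By (8), passing to $Y$ does not increase $\Delta$. Thus (11) gives (b) with $\Theta_m=0$, and any $\rho_1$ will do.

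*Case $\kappa>0$.* Let $Y=E$. We first derive a standard upper $\ell_2$-estimate. Since $J^{-1}$ is continuous and homogeneous, we can select a subsequence such that $|\langle J^{-1}g,g_k\rangle|\le2^{-k}\|g\|$ for all $g\in\operatorname{span}\{g_1,\dots,g_{k-1}\}$. For such $g$, the bound $\Delta(y,a)\le\|a\|^2/c$ gives
$$\|g+sg_k\|^2\le\|g\|^2+2s\langle J^{-1}g,g_k\rangle+\frac{16s^2}c\le(1+4^{-k})\|g\|^2+\Big(1+\frac{16}c\Big)s^2.$$
By induction, $\|\sum s_kg_k\|^2$ is at most a constant times $\sum s_k^2$. Hence $p\mapsto(\langle p,g_k\rangle)_k$ is a bounded operator of $E$ into $\ell_2$.

After discarding finitely many terms, $\langle w_k,g_k\rangle\ge3\kappa/4$ and $|\langle w_k,g_l\rangle|\le\kappa/4$ for $l\ne k$. Define
$$\Theta_m(p)=\max\Big\{\sum_{l\ge m}\Big(s_l\langle p,g_l\rangle-\frac\kappa2s_l-\frac\kappa8s_l^2\Big):s_l\ge0,\ \sum_{l\ge m}s_l\le1\Big\}.$$
This is the above operator followed by the conjugate of a lower semicontinuous, $(\kappa/4)$-strongly convex function on $\ell_2$. So $\nabla\Theta_m(p)=\sum s_lg_l$, where $(s_l)$ is the maximizer, and this gradient is bounded and Lipschitz uniformly in $m$. We have $\Theta_m(p)=0$ if $\langle p,g_l\rangle\le\kappa/2$ for all $l\ge m$. As $g_l\to0$ uniformly on compact sets, (c) holds with $\rho_1=\kappa/16$.

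For $p=tw_k$ with $k\ge m$ and $t\in[1,2]$, the choice $s_k=1$ and $s_l=0$ for $l\neq k$ maximizes each summand on $[0,1]$. Therefore $h+\nabla\Theta_m(tw_k)=a_k$, and (11) gives (b). □

In the next two lemmas, $C=E$ and $0<\lambda\le4c$. In accordance with (9), a *step* from $y$ with an operator $B$ leads to the minimizer of $\psi$ on
$$\{p:\ell_y(p)\ge0,\ \ \Delta(y,\lambda By)\le4\lambda\langle y-p,By\rangle\}. \tag{12}$$
If $By=0$, the step stays at $y$. For a nonempty compact set $K$, we call $B$ *$K$-admissible* if
$$Bp=\varepsilon(\langle p,a\rangle-\beta)_+\,a,\qquad0<\varepsilon\|a\|^2\le1,\qquad\max_{p\in K}\langle p,a\rangle<\beta.$$
Such an operator is the 1-Lipschitz gradient of a convex function, and it vanishes on $K$.

**Lemma 6.** *Let $V$ be a finite-dimensional subspace containing $x$ and $K$. Suppose that $\psi(y)=\psi(y')=r>0$, that $[y,y']\cap V=\emptyset$, and that $\ell_y<\rho\ell_{y'}$ on $K$ for some $\rho>0$. Then every neighborhood of $y'$ can be reached from $y$ by finitely many steps with $K$-admissible operators.*

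*Proof.* We may assume that $y\ne y'$. We first construct a Lipschitz path of supporting hyperplanes of $S=\{\psi\le r\}$.

By separation, there is $d\in E^*$ that vanishes on $V$ and is at least $1$ at $y$ and $y'$. Put $L_s=(1-s)\ell_y+s\rho\ell_{y'}$ for $s\in[0,1]$, and $\Lambda=\sup_S|\rho\ell_{y'}-\ell_y|$. By (5), there is $\delta_1>0$ such that $L_s\le-\delta_1\min\{s,1-s\}$ on $S$. Choose $\theta_s\ge0$, with $\theta_0=\theta_1=0$, so that $G_s=L_s+\theta_sd$ has maximum $0$ on $S$. Let $p_s$ be a maximizer; then $p_0=y$ and $p_1=y'$.

From $G_s(y)\le0$ and $G_s(y')\le0$, we get $\theta_s\le\Lambda\min\{s,1-s\}$. Since $\theta_s\langle p_s,d\rangle=-L_s(p_s)$, it follows that $\langle p_s,d\rangle\ge\min\{1,\delta_1/\Lambda\}$ for all $s$. The inequality $G_{s'}(p_s)\le G_s(p_s)$ gives
$$(\theta_{s'}-\theta_s)\langle p_s,d\rangle\le\Lambda|s'-s|.$$
Hence the linear part $q_s$ of $G_s$ is a Lipschitz path in a finite-dimensional subspace of $E^*$. As $G_s(x)=L_s(x)<0=G_s(p_s)$, we have $q_s\ne0$ and $p_s=X(q_s,r)$.

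Now let $N$ be large, and write $q^j,p^j,G^j$ for the values at $s=j/N$. Put $a_j=N(q^j-q^{j+1})$. The affine function $N(G^j-G^{j+1})$ is nonnegative at $p^j$ and equals $\ell_y-\rho\ell_{y'}$ on $K$. Thus there is $\delta>0$, independent of $N$ and $j$, such that
$$\langle p-p^j,a_j\rangle\le-2\delta\quad\forall p\in K. \tag{13}$$
In particular, all $a_j$ lie in a compact set $D\subset E^*\setminus\{0\}$ independent of $N$.

Next we choose $r=r_0\le r_1\le\dots\le r_N$ such that the points $\xi_j=X(q^j,r_j)$ satisfy
$$\langle\xi_{j+1}-\xi_j,q^j\rangle=0. \tag{14}$$
Let $\omega_N$ be the supremum of $\|a_j\|\,\|X(q^j,r')-X(q^{j+1},r')\|$ over $j$ and $r'\in[r,r+1]$. By uniform continuity, $\omega_N\to0$. For $r_j\le r'\le r+1$, we have
$$\langle X(q^j,r')-\xi_j,q^j\rangle\ge\delta_2(r'-r_j),\qquad\langle X(q^j,r')-X(q^{j+1},r'),q^j\rangle\le\frac{\omega_N}N,$$
with a constant $\delta_2>0$. The first inequality holds by convexity of $\psi$, since $\nabla\psi(X(q^j,r'))$ is a bounded positive multiple of $q^j$. The second holds because its left side becomes nonpositive when the functional $q^j$ in the pairing is replaced by $q^{j+1}$.

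So $\langle X(q^{j+1},r')-\xi_j,q^j\rangle$ is nonnegative at $r'=r_j+\omega_N/(\delta_2N)$, while it is nonpositive at $r'=r_j$. For large $N$, the intermediate value theorem gives (14) for every $j$, with $r_N\le r+\omega_N/\delta_2$. Consequently, $\xi_0=y$, and as $N\to\infty$,
$$\max_j\|\xi_j-p^j\|\to0,\qquad\max_j\|\xi_{j+1}-\xi_j\|\to0,\qquad\xi_N\to y'.$$

It remains to realize each move with $\xi_{j+1}\ne\xi_j$ as a step. By (14),
$$\varepsilon_j:=\langle\xi_j-\xi_{j+1},a_j\rangle=N\langle\xi_{j+1}-\xi_j,q^{j+1}\rangle>0,$$
and $\max_j\varepsilon_j\to0$. Since $q^{j+1}=q^j-a_j/N$, the point $\xi_{j+1}$ minimizes $\psi$ on
$$\{p:\langle p-\xi_j,q^j\rangle\ge0,\ \ \langle\xi_j-p,a_j\rangle\ge\varepsilon_j\}. \tag{15}$$

The function $\sigma\mapsto\Delta(\xi_j,\lambda\sigma a_j)/(4\lambda\sigma)$ is continuous and tends to $0$ as $\sigma\downarrow0$. At $\sigma_0=\delta/\max_{a\in D}\|a\|^2$ it has a positive lower bound independent of $N$ and $j$, because $\Delta$ is lower semicontinuous and the $\xi_j$ lie in a fixed compact set. For large $N$, it therefore takes the value $\varepsilon_j$ at some $\sigma\in\,]0,\sigma_0]$. Define
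$$Bp=\frac\sigma\delta\big(\langle p-\xi_j,a_j\rangle+\delta\big)_+\,a_j.$$
By (13), $B$ is $K$-admissible for large $N$. Since $B\xi_j=\sigma a_j$, the set (12) at $\xi_j$ is (15). □

**Lemma 7.** *Let $\gamma$ be a continuous affine function, and let $B_*$ be a 1-inverse strongly monotone operator with values in a one-dimensional subspace and with zero set $\{\gamma\le0\}$. Let $K=U\cup\{z\}$, where $U$ is compact, $\gamma>0$ on $U$, and $\gamma(z)=0$. Suppose that*
$$\gamma(y')=0,\qquad\ell_{y'}(z)>0,\qquad\ell_y(y')\ge0.$$
*Then every neighborhood of $y'$ can be reached from $y$ by finitely many steps with $B_*$ and a $K$-admissible operator. Every point $p$ on the way satisfies $\frac c2\|p-y'\|^2\le\psi(y')-\psi(y)$.*

*Proof.* Choose $\beta>0$ so that $\ell_{y'}+\beta\gamma>0$ on $K$. Let $B$ be a $K$-admissible operator with zero set $\{\ell_{y'}+\beta\gamma\ge0\}$. Starting from $x_1=y$, let $A_n$ be $B_*$ and $B$ alternately. Both vanish at $y'$, so Lemmas 3 and 2 apply with $p=y'$. The stated estimate follows from (6) and (10).

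By optimality, $\nabla\psi(x_{n+1})$ is a linear combination of $\nabla\psi(x_n)$ and $A_nx_n$. Hence the bounded sequence $\{\nabla\psi(x_n)\}$ lies in a finite-dimensional space, and $\{x_n\}$ has a strong cluster point $\bar p$. Since $x_{n+1}-x_n\to0$, it is a cluster point of both the odd and the even terms. By (9), $\Delta(x_n,\lambda A_nx_n)\to0$, so lower semicontinuity gives $B_*\bar p=B\bar p=0$. Thus $\ell_{y'}(\bar p)\ge-\beta\gamma(\bar p)\ge0$, and $\psi(\bar p)\ge\psi(y')$. By Lemma 2, $x_n\to y'$. □

We can now construct the example.

**Theorem 8.** *Let $E$ be a smooth, 2-uniformly convex Banach space whose norm is not uniformly Gâteaux differentiable, and let $0<\lambda\le4c_E$. For either choice in (1), there exist*

- *a closed linear subspace $C$ and a point $x\in C$,*
- *convex functions $f_0,f_1,\dots$ on $E$ with 1-Lipschitz gradients and a common minimizer lying in $C$, and*
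- *a mapping $i:\mathbb N\to\{0,1,\dots\}$ satisfying (NST)*

*such that the sequence generated by (2) with $A_n=\nabla f_{i(n)}$ and $\lambda_n=\lambda$ is well defined and bounded, does not converge weakly, and has no weak cluster point in $F$.*

*Proof.* Take the objects of Lemma 5 and let $C=Y$. By (4), the method (2) is then the unconstrained method in the space $Y$, with the functionals $A_nx_n$ restricted to $Y$. Also $c_Y\ge c_E$. If $Y\ne E$, then by Lemma 5(d) each function constructed below depends on a single linear functional. A norm-preserving extension of that functional extends the function to $E$ with the required properties. So we work in $Y$ and denote it by $E$.

*Step 1: the initial point and a function $R$.* By Lemma 5(a), $E$ is infinite-dimensional. Choose $x\in\ker h$ with $\|x\|=5$, and put $v=-x$. If $\|y\|\le2$, then $\langle v,Jy-Jx\rangle\ge15$ and $\langle v,J(y-x)\rangle\ge\|y-x\|(\|y-x\|-2)\ge3$. Hence
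$$\langle v,\nabla\psi(y)\rangle\ge3\qquad(\|y\|\le2). \tag{16}$$
Choose $b$ with $\langle b,h\rangle=-1$, put $V=\operatorname{span}\{x,u,b\}$, and choose $e\in\ker h\setminus V$.

Passing to a subsequence, we may assume that $\psi(tw_k)$ converges uniformly on $[1,2]$ to a function $\Psi(t)$. By (5), $\Psi$ is strictly convex. Fix $t_0\in\,]1,2[$ near which $\Psi$ is strictly monotone, and put $r_0=\Psi(t_0)$ and $u_0=t_0u$. Since $\liminf\|w_k-u\|>0$, (5) gives $\psi(u_0)<r_0$. So $\{\psi\le r_0\}$ contains a ball of some radius $\rho_0>0$ about $u_0$.

If $\psi(y)\ge r_0$, then $\ell_y\le0$ on this ball, so $-\ell_y(u_0)\ge\rho_0\|\nabla\psi(y)\|>0$. For such $y$, define
$$\hat\ell_y=\frac{\ell_y}{-\ell_y(u_0)},\qquad R(y)=\frac{\langle v,\nabla\psi(y)\rangle}{-\ell_y(u_0)}.$$
Then $R$ is continuous and bounded, $\hat\ell_y$ is $(1/\rho_0)$-Lipschitz, and
$$\hat\ell_y(u_0+sv)=sR(y)-1. \tag{17}$$
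We will use Lemma 6 to increase $R$ and Lemma 7 to decrease it.

Let $\pi=u_0+s_0v$, where $s_0>0$ and $\psi(\pi)=r_0$. By (17), $R(\pi)=1/s_0$. By Lemma 5(a), after discarding finitely many $w_k$, there is $\rho_2>0$ such that $\operatorname{dist}(t_0w_k,V+\mathbb Re)\ge2\rho_2$ for all $k$. Consider the bounded set
$$W=\{y:\psi(y)\ge r_0,\ \|y-t_0w_k\|\le\rho_2\text{ for some }k\}.$$
For $y\in W$, (5) gives $\ell_y(\pi)\le-c\rho_2^2/2$. Together with (16) and (17), this yields $\delta>0$ such that
$$R\le R(\pi)-2\delta\ \text{ on }W,\qquad R(tw_k)\ge2\delta\ \text{ if }t\in[1,2]\text{ and }\psi(tw_k)\ge r_0. \tag{18}$$

*Step 2: a fixed arc.* Let $\bar\theta>0$ be the largest $\theta$ for which the line $u_0+\theta e+\mathbb Rv$ meets $\{\psi\le r_0\}$. For $0\le\theta<\bar\theta$, this line contains a unique point $P_0(\theta)$ at which $\psi=r_0$ and $\langle v,\nabla\psi\rangle>0$. The curve $P_0$ is continuous, and $P_0(0)=\pi$. As $\theta\to\bar\theta$, it tends to the point where the last line is tangent, so $R(P_0(\theta))\to0$.

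Choose $0<\theta_1<\theta_2<\bar\theta$ with $R(P_0(\theta_1))>R(\pi)-\delta$ and $R(P_0(\theta_2))<\delta$. Let $\Gamma=P_0([\theta_1,\theta_2])$, and choose $M>0$ such that $MR>2$ on $\Gamma$.

*Step 3: the remaining parameters.* For $\tau,\eta>0$ and $r_1>r_0$, put
$$T=[t_0-\eta,t_0+\eta],\qquad U=\{tu:t\in T\},\qquad z=u_0+\tau b+Mv,$$
$$K=U\cup\{z\}\subset V,\qquad\gamma(p)=\langle p-u_0,h\rangle+\tau.$$
Note that $\gamma(z)=0$. For $\theta\in[\theta_1,\theta_2]$ and $r\in[r_0,r_1]$, let $P(\theta,r)$ be the point of $u_0+\tau b+\theta e+\mathbb Rv$ at which $\psi=r$ and $\langle v,\nabla\psi\rangle>0$. The function $\psi$ is $C^1$ on finite-dimensional subspaces. By the implicit function theorem, $P$ is well defined and $C^1$ when $\tau$ and $r_1-r_0$ are small, and it tends uniformly to $P_0$ as they tend to $0$.

We choose first $\tau$, then $\eta$, and then $r_1-r_0$ sufficiently small, and we discard finitely many $w_k$. The following properties then hold.

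(P1) Each $y=P(\theta,r)$ satisfies $\gamma(y)=0$, $\ell_y(z)>0$, and $\operatorname{dist}(y,\Gamma)+\sqrt{2(r_1-r_0)/c}<\rho_1$. Moreover, $R(P(\theta_1,r))>R(\pi)-\delta$ and $R(P(\theta_2,r))<\delta$.

(P2) If $\psi(y),\psi(y')\ge r_0$ and $R(y')\ge R(y)+\delta$, then $\ell_y<\rho\ell_{y'}$ on $K$ for some $\rho>0$.

(P3) We have $T\subset[1,2]$ and $\eta\le\rho_2/2$. Also, $\gamma>\tau/2$ on $U$ and at all $tw_k$ with $t\in T$.

(P4) For every $k$ and $r\in[r_0,r_1]$, there is $t\in T$ with $\psi(tw_k)=r$.

Indeed, (P1) follows from continuity and the bound $\hat\ell_y(z)\ge MR(y)-1-\tau\|b\|/\rho_0$. Property (P3) follows from $\gamma(u_0)=\tau$ and $w_k\rightharpoonup u$, and (P4) follows from the strict monotonicity of $\Psi$ near $t_0$.

For (P2), fix $\beta\in\,]0,1[$ with $(1-\beta)\sup|R|\le\delta$. By (17), the function $\beta\hat\ell_{y'}-\hat\ell_y$ is at least $1-\beta$ on the ray $\{u_0+sv:s\ge0\}$. It is $(2/\rho_0)$-Lipschitz, and $K$ lies within $\max\{\tau\|b\|,\eta\}$ of this ray. So it is positive on $K$ when $\tau$ and $\eta$ are small, independently of $y$ and $y'$.

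We also note that, for $w\in W$ and $s\in[0,1]$,
$$\operatorname{dist}\big((1-s)P(\theta,r)+sw,\,V\big)\ge\max\big\{s\rho_2,\ (1-s)\theta_1\operatorname{dist}(e,V)-s\|w\|\big\}. \tag{19}$$
The right side has a positive lower bound independent of $s$ and $w$. Therefore
$$\Omega=\{y:r_0<\psi(y)<r_1,\ R(y)<\delta,\ \gamma(y)<\tau/4,\ [y,w]\cap V=\emptyset\ \ \forall w\in W\}$$
is a neighborhood of $P(\theta_2,r)$ for each $r\in\,]r_0,r_1[$.

*Step 4: the function $f_0$ and the first steps.* Let $\chi(s)=\mu\int_0^s\min\{t_+,\tau/2\}\,dt$. By Lemma 5(c), we can fix $\mu>0$ such that $\lambda\mu\tau/2\le1$ and the convex functions $\chi\circ\gamma$ and $\chi\circ(\gamma+\Theta_m)$, $m\in\mathbb N$, all have 1-Lipschitz gradients. Put $B_*=\nabla(\chi\circ\gamma)$.

Since $\ell_x=0$, Lemma 7 with $y'=P(\theta_2,(r_0+r_1)/2)$ leads from $x$ into $\Omega$ in finitely many steps. Fix $m$ such that $\Theta_m$ vanishes at the points visited so far, at $z$, and on the $\rho_1$-neighborhood of $\Gamma$. Define
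$$f_0=\chi\circ(\gamma+\Theta_m),\qquad B_0=\nabla f_0.$$
Since $\Theta_m\ge0$, we have $B_0=B_*$ wherever $\Theta_m=0$. So the steps made with $B_*$ are steps with $B_0$, and $B_0z=0$. We will use only $B_0$ and $K$-admissible operators. By Lemmas 3 and 2, $\ell_y(z)\ge0$ at every point $y$ that we visit.

*Step 5: one round.* For $l=1,2,\dots$, the $l$th round starts at a point $y\in\Omega$ and returns to $\Omega$. Put $r=\psi(y)$, and let $\varepsilon>0$ be small.

For $k\ge l$, use (P4) to choose $w=tw_k$ with $t\in T$ and $\psi(w)=r$. By (P3), $w\in W$ and
$$\lambda B_0w=\tfrac12\lambda\mu\tau\,(h+\nabla\Theta_m(w)).$$
By Lemma 5(b), we can take $k$ so large that $\Delta(w,\lambda B_0w)<\varepsilon$. By (18), $R(w)\ge R(y)+\delta$. Thus (P2) and Lemma 6 lead from $y$ to any neighborhood of $w$. As $J$ is norm continuous at $w$, we can reach a point $\tilde w$ with
$$\|\tilde w-w\|<\varepsilon,\qquad\gamma(\tilde w)>\tau/2,\qquad\Delta(\tilde w,\lambda B_0\tilde w)<\varepsilon.$$

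Make one step with $B_0$ from $\tilde w$, and call the result $w^+$. By convexity,
$$\langle\tilde w-z,B_0\tilde w\rangle\ge f_0(\tilde w)-f_0(z)\ge\chi(\tau/2)>0.$$
Hence the point $\tilde w+\sigma(z-\tilde w)$, with $\sigma=\varepsilon/(4\lambda\chi(\tau/2))$, belongs to the set (12) for this step. So $\psi(w^+)\le r+O(\varepsilon)$, and (6) gives $\|w^+-w\|=O(\sqrt\varepsilon)$, with constants independent of $k$. We take $\varepsilon$ so small that
$$r^+:=\psi(w^+)<r_1,\qquad\|w^+-tw_k\|\le\min\{1/l,\rho_2/2\}. \tag{20}$$
In particular, $w^+\in W$.

To return, choose $r'\in\,]r^+,r_1[$ and put
$$\zeta(s)=P\big((1-s)\theta_1+s\theta_2,\ (1-s)r^++sr'\big)\qquad(0\le s\le1).$$
This is a $C^1$ curve in a finite-dimensional space, and $\langle\zeta'(s),\nabla\psi(\zeta(s))\rangle=r'-r^+>0$. For large $N$, the points $\zeta_j=\zeta(j/N)$ therefore satisfy $\ell_{\zeta_j}(\zeta_{j+1})>0$. By continuity, $\ell_p(\zeta_{j+1})>0$ for all $p$ in a neighborhood $O_j$ of $\zeta_j$, for $j<N$. Put $O_N=\Omega$.

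By (18) and (P1), $R(\zeta_0)\ge R(w^+)+\delta$. So (P2), (19), and Lemma 6 lead from $w^+$ into $O_0$. Then Lemma 7, with $y'=\zeta_{j+1}$, leads from $O_j$ into $O_{j+1}$ for each $j<N$. By its estimate and (P1), these last steps take place within $\rho_1$ of $\Gamma$, where $B_*=B_0$. The round ends in $\Omega$.

*Step 6: the index mapping.* Perform all the rounds. List the $K$-admissible operators in the order of their use as $B_1=\nabla f_1,B_2=\nabla f_2,\dots$, with repetitions allowed. The point $z$ minimizes every $f_j$.

Let $w_l^+$ be the point $w^+$ of the $l$th round. By (20), $w_l^+-t_lu\rightharpoonup0$ for suitable $t_l\in T$. Each $B_j$ with $j\ge1$ vanishes on an open half-space containing the compact set $U$. Hence $B_jw_l^+=0$ for all large $l$. So there are integers $N_l\ge0$ with $N_l\to\infty$ such that $B_1,\dots,B_{N_l}$ all vanish at $w_l^+$.

Immediately after the step that produces $w_l^+$, insert steps with $B_1,\dots,B_{N_l}$. They do not move the iterate. If $n_l$ is the time of the step that produces $w_l^+$, the resulting index mapping satisfies $i(n_l+j)=j$ for $0\le j\le N_l$. Thus (NST) holds with $M_j=j+1$.

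The sequence is bounded, since $\psi(x_n)<r_1$. In every round, $\gamma(x_n)$ takes a value above $\tau/2$ and a value below $\tau/4$, so $\{x_n\}$ does not converge weakly. By Lemmas 2 and 3, a weak cluster point in $F$ would force strong convergence. Hence there is none. □

This gives the converse of Theorem 1(a). Replacing $(A_n,\lambda_n)$ by $(\alpha_nA_n,\lambda_n/\alpha_n)$ does not change (2), so we normalize $\alpha_n=1$.

**Theorem 9.** *Let $E$ be strictly convex, reflexive, and smooth, with $\dim E\ge2$, and let $\lambda>0$. For either choice in (1), the following are equivalent.*

(a) *$\lambda\le2c_E$ and the norm is uniformly Gâteaux differentiable.*

(b) *The method (2) with $\lambda_n=\lambda$ succeeds for every $C$, every $x\in C$, and every family satisfying (i)–(v) with $\alpha_n=1$.*

*Proof.* Assume (a). The set $F$ is closed and convex [9, Section 3], and $F\subset C_n$ by Lemma 3. So $\{x_n\}$ is bounded, and by (iii) and (iv), so is $\{A_nx_n\}$. Lemma 4 with $p=z\in F$, together with (iii), gives $x_n-y_n\to0$ and $A_nx_n-A_nz\to0$. Now (v) and Lemma 2 give (b).

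For the converse, we first observe that for every $\beta>c$ there are $x\in E$ and $a\in E^*\setminus\{0\}$ with
$$\Delta(x,a)>\|a\|^2/\beta. \tag{21}$$
Indeed, choose $p$ and $x$ with $\phi(p,x)<\beta\|x-p\|^2$, and take $a=\beta J(x-p)$ in (8).

Suppose that $\lambda>2c$, and take $\beta=\lambda/2$. Put $d=a/\lambda$ and $y=J^{-1}(Jx-a)$, and let
$$H=\{p:4\langle x-p,a\rangle\ge\Delta(x,a)-2\lambda\|d\|^2\}.$$
By (21), $x\notin H$. Choose $z\ne x$ with $\langle x-z,a\rangle=0$ and $\psi(z)<\min_H\psi$. Since $\langle y-z,a\rangle=\langle y-x,Jx-Jy\rangle<0$, the vectors $x-z$ and $y-z$ are linearly independent. Choose $\nu\in E^*$ with $\langle y-z,\nu\rangle=0$ and $\langle x-z,\nu\rangle=\|d\|^2$, and let $C=\{p:\langle p-z,\nu\rangle\ge0\}$. Define
$$A_1x=\nu+d,\qquad A_1p=\nu\ \ (p\ne x),\qquad A_np=J(p-z)\ \ (n\ge2).$$
Then $F=\{z\}$, and (i)–(v) hold with $\alpha_n=1$. By (4), $y_1=y$. By (7), every $p\in C_1$ satisfies
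$$\Delta(x,a)\le2\langle x-p,2a+\lambda\nu\rangle\le4\langle x-p,a\rangle+2\lambda\|d\|^2.$$
Thus $C_1\subset H$ and $\psi(x_2)>\psi(z)$. By (6), the method does not succeed. So (b) implies $\lambda\le2c$.

Finally, suppose that $\lambda\le2c$ and that the norm is not uniformly Gâteaux differentiable. We check that the family $A_n=B_{i(n)}$ of Theorem 8 satisfies (i)–(v). Let $z\in C$ be the common minimizer. For $z'\in F$, we have $\|B_jz'\|^2\le\langle z'-z,B_jz'\rangle\le0$. So all $A_n$ vanish on $F$, and (i)–(iv) hold.

Let $\{z_n\}$ be as in (v), and let $\bar p$ be a weak cluster point of $\{z_{n_k}\}$, with $\{n_k\}$ from (NST). For each $j$, there is a subsequence along which $z_n\rightharpoonup\bar p$ and $B_jz_n\to0$. Along it,
$$\|B_jz_n-B_j\bar p\|^2\le\langle z_n-\bar p,B_jz_n-B_j\bar p\rangle\to0.$$
Hence $\bar p\in F$, and (v) holds. Therefore (b) fails. □

## 4. The Variational Inequality Problem for Inverse Strongly Monotone Operators

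We first improve Theorem 1(b).

**Theorem 10.** *Let $E$ be 2-uniformly convex with a uniformly Gâteaux differentiable norm. For each $j$ in a countable set $I$, let $B_j:C\to E^*$ be $\beta_j$-inverse strongly monotone, and suppose that $\bigcap_j\mathrm{VI}(C,B_j)\ne\emptyset$. If $i$ satisfies (NST), $\inf\lambda_n>0$, and $\lambda_n\le4c_E\beta_{i(n)}$ for all $n$, then (2) with $A_n=B_{i(n)}$ succeeds.*

*Proof.* By Minty's lemma, $F$ is closed and convex. By Lemmas 3 and 2, $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. Take $\{n_k\}$ from (NST). Passing to a subsequence, we may assume that $x_{n_k}\rightharpoonup\bar p\in C$.

Fix $j\in I$. For large $k$, choose $m_k\in[n_k,n_k+M_j[$ with $i(m_k)=j$. Then $x_{m_k}\rightharpoonup\bar p$, and $\lambda_{m_k}$ and $B_jx_{m_k}$ are bounded. By monotonicity and Lemma 4,
$$\langle\bar p-p,B_jp\rangle\le\limsup_k\langle x_{m_k}-p,B_jx_{m_k}\rangle\le0\quad\forall p\in C.$$
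Minty's lemma gives $\bar p\in\mathrm{VI}(C,B_j)$. Thus $\bar p\in F$, and Lemma 2 completes the proof. □

The assumptions on the space and the upper bound on the step size are now exact, even for convex minimization.

**Theorem 11.** *Let $E$ be strictly convex, reflexive, and smooth, and let $\lambda>0$. Consider (2) with $\lambda_n=\lambda$ and $A_n=B_{i(n)}$. For either choice in (1), the following are equivalent.*

(a) *$E$ is 2-uniformly convex, its norm is uniformly Gâteaux differentiable, and $\lambda\le4c_E$.*

(b) *The method succeeds for every $C$, every $x\in C$, every countable family of 1-inverse strongly monotone operators $B_j$ with $\bigcap_j\mathrm{VI}(C,B_j)\ne\emptyset$, and every $i$ satisfying (NST).*

(c) *The assertion in (b) holds when $C$ is a closed linear subspace and the $B_j$ are 1-Lipschitz gradients of convex functions on $E$ with a common minimizer lying in $C$.*

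*Proof.* By Theorem 10, (a) implies (b). By the Baillon–Haddad theorem, (b) implies (c).

Assume (c), and suppose that $\lambda>4c$. Take $x$ and $a$ from (21) with $\beta=\lambda/4$. On $C=E$, use the single operator
$$Bp=\Big(\frac1\lambda+\frac{\langle p-x,a\rangle}{\|a\|^2}\Big)a.$$
It is the 1-Lipschitz gradient of a convex quadratic function, and $F=\{p:\langle x-p,a\rangle=\|a\|^2/\lambda\}$. By (9) and (21),
$$\langle x-x_2,a\rangle\ge\tfrac14\Delta(x,a)>\|a\|^2/\lambda.$$
So $F$ meets the open segment between $x$ and $x_2$, and $\min_F\psi<\psi(x_2)$. By (6), this contradicts (c).

Hence $\lambda\le4c$. In particular, $c>0$, so $E$ is 2-uniformly convex. By Theorem 8, its norm is uniformly Gâteaux differentiable. □

*Remark 12.* The divergence in Theorem 8 occurs for Fréchet differentiable norms arbitrarily close to the Hilbert norm. By a result of Quilis [20], $\ell_2$ has an equivalent $C^1$-smooth norm $|\cdot|$ that is not uniformly Gâteaux differentiable. For $\varepsilon>0$, put
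$$\|p\|^2=\|p\|_2^2+\varepsilon|p|^2.$$
The duality mapping of this norm is the identity plus $\varepsilon$ times that of $|\cdot|$. So the norm is Fréchet differentiable but not uniformly Gâteaux differentiable. Since $\phi(p,y)\ge\|p-y\|_2^2$, it is 2-uniformly convex, and $c_E\to1$ as $\varepsilon\to0$.

We may instead take for $|\cdot|$ a uniformly Gâteaux differentiable norm that is not everywhere Fréchet differentiable on its unit sphere [21]. This gives a space covered by Theorem 10 but not by Theorem 1(b).

*Remark 13.* Theorem 8 uses infinitely many operators and gives no bound on the gaps between their uses, as Theorem 1 permits. It does not decide which smoothness is necessary for finite families or for cyclic index mappings. Nor does it give a converse to the proximal point theorems in [9, Section 5].
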